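# Value-at-Risk in Discrete Optimization: The Approximation Threshold Is Two for Paths and Matroid Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 0–1 minimization problems whose costs are independent, nonnegative random variables with explicitly given finite distributions. The objective is a quantile of the total cost, that is, its value-at-risk. For shortest paths and matroid bases, including spanning trees and selection, we give a polynomial time $(2+\epsilon)$-approximation algorithm for every fixed $\epsilon>0$. The confidence level is part of the input, may be exponentially close to zero or one, and is met exactly. Any ratio below 2 is NP-hard, already for shortest paths, spanning trees and selection, with costs in $\{0,1,2\}$ and any fixed confidence level.

For an arbitrary 0–1 problem, we show that the quantile can be approximated within a constant if and only if a deterministic version with one side constraint can be solved to optimal objective value while violating that constraint by a constant factor. This gives a constant ratio for assignment and for unit capacity network flows. In contrast, a deterministic algorithm that reaches the feasible set only through polynomially many nominal problems with nonnegative costs has ratio $\Omega(n/\log n)$.

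## 1 Introduction

A decision maker facing random costs often wants the smallest budget that suffices with a prescribed probability. For shortest paths, this question goes back at least to Frank [5]. It is difficult because a quantile depends on the entire convolution of the selected costs.

Bertsimas and Sim [1] avoid the convolution by protecting against the $\Gamma$ worst deviations. Their robust problem reduces to $n+1$ nominal problems, and so it inherits both polynomial solvability and approximability. They evaluate its solutions by simulating independent costs and comparing the resulting distributions, but they prove no bound on the distance from the probabilistic optimum (see Remark (d) following their Theorem 2).

Guarantees for the probabilistic objective have usually required either special distributions or a weaker confidence level. Nikolova [14] gives approximation schemes for normal costs. For general distributions, Li and Deshpande [11] and Li and Yuan [12] find a solution whose probability of costing at most $(1+\epsilon)T$ is within an additive $\epsilon$ of the best probability of costing at most $T$. This gives no bound on the quantile at the prescribed level, since an arbitrarily small loss of probability can increase a quantile by any factor. The knapsack schemes of Bhalgat et al. [2] and De [3] also relax the probability. Kleinberg et al. [10] preserve it for a knapsack problem with two-point sizes, where items can be discarded to reduce risk. A path or a tree does not offer that option. We know of no earlier constant ratio for their quantiles under general independent distributions.

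We ask how well the quantile can be optimized when

(a) the distributions have no special form, and

(b) the confidence level is arbitrary and must be respected.

For independent, nonnegative, finitely supported costs, we obtain the following answers.

(a) For shortest paths and matroid bases, the ratio $2+\epsilon$ is achievable in polynomial time for every fixed $\epsilon>0$ (Theorem 1). No ratio below 2 is achievable unless P = NP (Theorem 4). This determines the threshold for both problems with cost uncertainty that are tested in [1].

(b) For any 0–1 problem, approximating the quantile is equivalent, up to a constant factor, to a deterministic problem with one side constraint (Theorem 2). For deterministic algorithms, a nominal oracle alone does not suffice (Theorem 5).

(c) For unit capacity network flows, the ratio $50+\epsilon$ is achievable at every confidence level. It improves to $3+\epsilon+O(1/\log(1/\delta))$ at a small failure probability $\delta$ (Theorem 3).

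The factor 2 arises as follows. The probability that no single cost exceeds $T$ is a product, so it can be optimized exactly. Once these large costs are removed, the total is a sum of terms of size at most $T$. Such a sum cannot jump over the interval $(T,2T]$. The probability in this interval pays for all the remaining approximation errors, however small that probability is.

**Structure of the paper.** Section 2 states the model. Section 3 gives the $(2+\epsilon)$-approximation algorithm. Section 4 treats general 0–1 problems, and Section 5 treats network flows. Section 6 proves the lower bounds, and Section 7 discusses what remains open.

## 2 Quantile Formulation of Discrete Optimization Problems

Let $X\subseteq\{0,1\}^n$ be nonempty. We refer to the coordinates as items.

**Model of Data Uncertainty I.** The costs $\tilde c_1,\dots,\tilde c_n$ are independent and nonnegative. Each takes finitely many rational values with rational probabilities, all listed in binary.

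For $x\in X$ and rational $\delta\in(0,1)$, define

$$F_x(t)=\Pr(\tilde c'x\le t),\qquad Q_\delta(x)=\min\{t: F_x(t)\ge 1-\delta\}.$$

The quantile problem is

$$Z^*=\min_{x\in X}Q_\delta(x). \tag{1}$$

Let $D$ be the product of the denominators of all the input probabilities. Then $\log D$ is polynomial in the input size, and every $F_x(t)$ is an integer multiple of $1/D$.

### 2.1 Budgeted Nominal Problems

Our algorithms solve deterministic problems with nonnegative rational data of the form

$$\begin{aligned}\text{minimize}\quad&h'x\\ \text{subject to}\quad&w_i'x\le b_i,\quad i=1,\dots,k,\\&x\in X.\end{aligned}\tag{2}$$

An *$\alpha$-budget algorithm* runs in polynomial time. Whenever (2) is feasible with optimal value $h^*$, it returns $y\in X$ with

$$h'y\le h^*,\qquad w_i'y\le\alpha b_i\quad(i=1,\dots,k).$$

Otherwise it may return any element of $X$, or nothing. Throughout, $\alpha\ge1$ is a constant. A class of problems has a *budget scheme* if it has such an algorithm for every fixed $k$ and every fixed $\alpha>1$.

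The following fact is known. It rests on Warburton [16] and Hassin [9] for paths, and on Grandoni, Ravi and Singh [6] and Grandoni and Zenklusen [7] for trees and matroids. We recall the argument.

**Proposition 1** *Shortest paths and matroid bases have budget schemes.*

**Proof :** Let $\alpha=1+\epsilon$. A zero budget is handled by deleting items, so assume all $b_i>0$.

For paths, replace $w_{ij}$ by $\lfloor nw_{ij}/(\epsilon b_i)\rfloor$. Expand each node to record the $k$ rounded totals, each at most $n/\epsilon$. Find a shortest path for $h$ in the expanded graph, and remove cycles from the corresponding walk.

For matroids, a feasible basis has at most $2k^2/\epsilon$ items with $w_{ij}>\epsilon b_i/(2k)$ for some $i$. Guess and contract them, and delete the other such items. An optimal vertex of the remaining linear relaxation lies on a face of the matroid polytope of dimension at most $k$. A point of such a face has at most $2k$ fractional coordinates [7, Theorem 4]. Take the $h$-cheapest basis that agrees with this vertex on its integral coordinates. Its objective is at most that of the vertex, and it exceeds budget $i$ by at most $\epsilon b_i$. ■

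### 2.2 Numerical Precision

Our vectors $h$ and $w_i$ will involve logarithms, and the right budgets will be unknown. A *search with tolerance $\eta$ and range $R$* is the following procedure.

1. Replace each $h_j$ by a nonnegative rational within $1/(4nD)$ of it.
2. Replace each $w_{ij}$ by a multiple of $\eta/(2n)$ in $[w_{ij},w_{ij}+\eta/n]$.
3. Run the $\alpha$-budget algorithm for all budgets that are multiples of $\eta/(2n)$ in $[0,R+\eta]$.

For every $x\in X$ with $w_i'x\le R$ for all $i$, one of the returned solutions satisfies

$$h'y\le h'x+\frac1{2D},\qquad w_i'y\le\alpha(w_i'x+\eta)\quad\text{for all }i. \tag{3}$$

We can *exclude* an item by giving it a weight above $\alpha(R+\eta)$.

The error in (3) is harmless. If $F_x(T)>0$ and (3) holds, then

$$F_y(t)\ge e^{h'x-h'y}\Big(F_x(T)-\frac1{4D}\Big)\quad\Longrightarrow\quad F_y(t)\ge F_x(T). \tag{4}$$

Indeed, the hypothesis gives $F_y(t)\ge F_x(T)-3/(4D)$, and both probabilities are multiples of $1/D$.

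A list of feasible solutions is a *$\rho$-cover for $T$* if, for every $x\in X$ with $F_x(T)>0$, it contains a $y$ with $F_y(\rho T)\ge F_x(T)$.

**Lemma 1** *Suppose that a budget algorithm for $k=1$ is available, and that a $\rho$-cover can be computed in polynomial time for every $T>0$, where $\rho\ge1$ is bounded by a constant. Let $0<\zeta\le1$. In time polynomial in the input size and $1/\zeta$, we can compute:*

**(a)** *for a given $T\ge0$, a solution $y$ with $F_y((\rho+\zeta)T)\ge\max_{x\in X}F_x(T)$;*

**(b)** *for a given $\delta$, a solution $y$ with $Q_\delta(y)\le(\rho+\zeta)(1+\zeta)Z^*$.*

**Proof :** (a) For $T>0$, round the costs up to multiples of $\zeta T/n$. Let $G(y)$ be the probability that the rounded cost of $y$ is at most $(\rho+\zeta)T$. Convolution computes it exactly, and

$$F_y(\rho T)\le G(y)\le F_y((\rho+\zeta)T).$$

Return the member of the cover that maximizes $G$, or any feasible solution if the cover is empty.

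For $T=0$, search with $h_j=-\ln\Pr(\tilde c_j=0)$ and $w=0$, excluding the items for which this probability vanishes. By (4), this maximizes $G(y)=F_y(0)$.

(b) A positive $Z^*$ lies between the smallest positive cost value and $n$ times the largest. Apply (a) to $T=0$ and to a geometric grid of ratio $1+\zeta$ covering this interval. Take the first $T$ for which the returned solution has $G(y)\ge1-\delta$. Every $T\ge Z^*$ passes this test, so the chosen value is at most $(1+\zeta)Z^*$. ■

## 3 Quantile Combinatorial Optimization

**Theorem 1** *Suppose that a class of 0–1 problems has a budget scheme and that the costs follow Model I. For every fixed $\epsilon>0$, there are polynomial time algorithms that compute:*

**(a)** *for a given $T\ge0$, a solution $y\in X$ with*
$$\Pr\big(\tilde c'y\le(2+\epsilon)T\big)\ \ge\ \max_{x\in X}\Pr(\tilde c'x\le T);$$

**(b)** *for a given $\delta\in(0,1)$, a solution $y\in X$ with $Q_\delta(y)\le(2+\epsilon)Z^*$.*

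*In particular, this holds for shortest paths and matroid bases.*

By Lemma 1, it suffices to construct covers.

### 3.1 Sums of Bounded Variables

Let $S$ be a sum of independent variables $Y_j\in[0,1]$, and let $\mu=E[S]$. Its variance is at most $\mu$. Hence, by Cantelli's inequality, a deviation of at least $u$ from the mean in a specified direction has probability at most $\mu/(\mu+u^2)$.

**Lemma 2**

**(a)** *For $t>0$, we have $t\Pr(S>t)\le\mu\Pr(S>t-1)$.*

**(b)** *If $\Pr(S>1)\le1/8$, then $\Pr(1<S\le2)\ge\Pr(S>1)/4$.*

**(c)** *For $M\ge1$ and $\kappa,\gamma\in(0,1]$, there is a constant $\beta(M,\kappa,\gamma)>0$ with the following property. If $\mu\le M$, $\Pr(S\le t)\ge\kappa$ and $\Pr(S>t)\ge\kappa$, then*
$$\Pr(t<S\le t+1+\gamma)\ge\beta(M,\kappa,\gamma).$$

**Proof :** (a) This is the standard size-bias estimate:

$$t\Pr(S>t)\le\sum_jE[Y_j;\,S>t]\le\sum_jE[Y_j]\Pr(S-Y_j>t-1)\le\mu\Pr(S>t-1).$$

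(b) If $\mu\ge3/2$, Cantelli's inequality gives $\Pr(S\le1)\le6/7$, contrary to the hypothesis. So $\mu<3/2$, and we apply (a) with $t=2$.

(c) Let $\nu=\kappa^2\gamma/(4M)$. Put each variable with mean above $\nu/2$ in a group of its own. Pack the others greedily into groups with total mean at most $\nu$. All groups but one have mean above $\nu/2$, so there are at most $g=2M/\nu+1$ groups.

By (a) and Markov's inequality, a packed group with mean $\mu_G$ exceeds $1+\gamma$ with probability at most $\mu_G\nu/\gamma$. Thus all group sums are at most $1+\gamma$, except with probability $\kappa^2/4$.

Draw two independent samples. With probability at least $\kappa^2/2$, the first has total at most $t$, the second has total above $t$, and all group sums in both are at most $1+\gamma$. Pass from the first sample to the second by replacing one group at a time, in a fixed order. The first total above $t$ lies in $(t,t+1+\gamma]$. Each of the at most $g$ resulting totals is distributed as $S$. The union bound gives the claim with $\beta=\kappa^2/(2g)$. ■

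### 3.2 Three Types of Solutions

Scale the costs so that $T=1$. Let $s_j=\Pr(\tilde c_j\le1)$, and exclude the items with $s_j=0$. Let the $Y_j$ be independent, with $Y_j$ distributed as $\tilde c_j$ conditioned on $\tilde c_j\le1$. Write

$$S_x=\sum_jY_jx_j,\qquad h^0_j=-\ln s_j.$$

Then

$$F_x(1)=e^{-(h^0)'x}\Pr(S_x\le1),\qquad F_y(t)\ge e^{-(h^0)'y}\Pr(S_y\le t). \tag{5}$$

We use logarithmic moment generating functions as deterministic weights, as do Kleinberg et al. [10] and Nemirovski and Shapiro [13]. The separate treatment of very large values also appears in [10].

For real $\lambda$, let

$$\Lambda_j(\lambda)=\ln E[e^{\lambda Y_j}],\qquad m_j(\lambda)=\frac{d\Lambda_j}{d\lambda},$$

and let $\Lambda_x$ and $m_x$ be their sums over the items of $x$. We write $\Pr_\lambda$ and $E_\lambda$ for Cramér's exponential change of measure. Under it, the $Y_j$ are independent, lie in $[0,1]$, and have means $m_j(\lambda)$. For an event $A$ determined by $S_x$,

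$$\Pr(A)=e^{\Lambda_x(\lambda)}E_\lambda[e^{-\lambda S_x};A]. \tag{6}$$

The derivative of $m_x$ is a variance, and so lies in $[0,m_x]$. Therefore

$$m_x(\lambda+u)\le e^u\,m_x(\lambda)\qquad(u\ge0). \tag{7}$$

Fix $\gamma\in(0,1]$ with $1/\gamma$ an integer, and an integer $\lambda_0\ge1$. Put

$$q_0=\frac{e^{-2\lambda_0}}{64},\qquad \lambda_{\max}=\lambda_0+\Big\lceil\frac{\ln D}{\gamma}\Big\rceil+1.$$

Let $\mathcal G$ be the set of multiples of $\gamma/(2n)$ in $[0,\lambda_{\max}]$. Every $x$ with $F_x(1)>0$ has at least one of the following types:

1. $\Pr(S_x>1)\le q_0$.
2. $m_x(-\lambda_0)\ge1+\gamma$.
3. Neither of the above.

For the first two types, one side constraint is enough.

**Lemma 3** *Let $x$ be of type 1. There is a $\lambda\in\mathcal G$ such that the search with*
$$h=h^0,\qquad w_j=\Lambda_j(\lambda),$$
*tolerance $1/2$ and range $\lambda_{\max}+1$ returns a $y$ with*
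$$F_y\Big(1+\alpha+\frac{\alpha+5}{\lambda_0}\Big)\ge F_x(1).$$

**Proof :** Let $q=\Pr(S_x>1)$ and $\bar q=\max\{q,1/(4D)\}$. Let $\lambda$ be the largest point of $\mathcal G$ with $\Pr_\lambda(S_x>1)\le1/8$. It exists because $0$ qualifies. Since

$$7/8\le{\Pr}_\lambda(S_x\le1)\le e^{\lambda-\Lambda_x(\lambda)},$$

we have $\Lambda_x(\lambda)\le\lambda+1/2$. We claim that

$$\lambda\ge\lambda_0\qquad\text{and}\qquad e^{\Lambda_x(\lambda)-2\lambda}\le64\bar q. \tag{8}$$

If $\lambda=\lambda_{\max}$, this follows from $e^{1/2-\lambda_{\max}}\le2/D$.

Otherwise, consider the next grid point. Moving to it multiplies any probability by at most $e^{1/2}<2$, because $0\le S_x\le n$. Hence $\Pr_\lambda(S_x>1)\ge1/16$. Lemma 2(b) gives $\Pr_\lambda(1<S_x\le2)\ge1/64$, and then (6) gives

$$q\ge e^{\Lambda_x(\lambda)-2\lambda}/64.$$

Since $\Lambda_x(\lambda)\ge0$ and $q\le q_0$, this also forces $\lambda\ge\lambda_0$. Thus (8) holds.

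The solution $y$ provided by (3) satisfies

$$\Lambda_y(\lambda)\le\alpha\big(\Lambda_x(\lambda)+1/2\big)\le\Lambda_x(\lambda)+(\alpha-1)\lambda+\alpha.$$

For $t=1+\alpha+(\alpha+5)/\lambda_0$, Markov's inequality and (8) yield

$$\Pr(S_y>t)\le e^{\Lambda_y(\lambda)-\lambda t}\le64e^{-5}\bar q\le\bar q.$$

Now apply (5) and (4). ■

For the second type, $\Pr(S_x\le1)$ can itself be exponentially small. We therefore add a relative entropy term to the objective, so that this exponent is also optimized without multiplicative error. Let

$$\beta_1=\min\{1/8,\ \beta(3,\gamma^2/13,\gamma)\}.$$

**Lemma 4** *Let $x$ be of type 2. There is a $\lambda\in\mathcal G$ such that the search with*
$$h_j=h^0_j-\Lambda_j(-\lambda)-\lambda m_j(-\lambda),\qquad w_j=m_j(-\lambda),$$
*tolerance $\gamma$ and range $4$ returns a $y$ with the following properties.*

**(a)** *If $\gamma\le1/4$, $\alpha=1+\gamma$ and $\lambda_0\ge(2/\gamma)\ln(1/\beta_1)$, then $F_y(2+7\gamma)\ge F_x(1)$.*

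**(b)** *If $\gamma=\lambda_0=1$, then $F_y(25\alpha)\ge F_x(1)$.*

**Proof :** Convexity of $\Lambda_j$ gives $\lambda m_j(-\lambda)\le-\Lambda_j(-\lambda)$, so $h\ge0$. Also $\Pr(S_x\le1)\ge1/D$, and hence

$$\lambda m_x(-\lambda)\le-\Lambda_x(-\lambda)\le\lambda+\ln D.$$

Let $\lambda$ be the largest point of $\mathcal G$ with $m_x(-\lambda)\ge1+\gamma$. Then $\lambda_0\le\lambda\le(\ln D)/\gamma<\lambda_{\max}$. Applying (7) at the next grid point gives

$$1+\gamma\le w'x\le e^{\gamma/2}(1+\gamma)\le1+3\gamma.$$

Take $y$ as in (3), and put $\mu=w'y=E_{-\lambda}[S_y]$. By (5) and (6),

$$F_x(1)\le e^{-h'x}e^{-\gamma\lambda},\qquad F_y(t)\ge e^{-h'y}E_{-\lambda}\big[e^{\lambda(S_y-\mu)};\,S_y\le t\big].$$

By (4), it is enough to prove

$$E_{-\lambda}\big[e^{\lambda(S_y-\mu)};\,S_y\le t\big]\ge e^{-\gamma\lambda}. \tag{9}$$

All probabilities in the rest of the proof are taken under $\Pr_{-\lambda}$.

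(a) Here $\mu\le(1+\gamma)(1+4\gamma)\le1+6\gamma\le3$. Let $u=\mu-\gamma/2$ and $\kappa=\gamma^2/13$. Cantelli's inequality gives

$$\Pr(S_y>u)\ge\kappa,\qquad\Pr(S_y\le\mu+1)\ge1/4.$$

We claim that $\Pr(u<S_y\le u+1+\gamma)\ge\beta_1$. If $\Pr(S_y\le u)\ge\kappa$, this is Lemma 2(c). Otherwise the interval has probability at least $1/4-\kappa\ge1/8$.

The interval ends below $t=2+7\gamma$. So the left side of (9) is at least $\beta_1e^{-\gamma\lambda/2}$, which is at least $e^{-\gamma\lambda}$ by the choice of $\lambda_0$.

(b) Here $\mu\le5\alpha$. With $t=25\alpha$, Markov's inequality gives $\Pr(S_y\le t)\ge4/5$. Moreover,

$$E[S_y-\mu;\,S_y>t]\le\frac{\operatorname{Var}(S_y)}{t-\mu}\le\frac14.$$

It follows that $E[S_y-\mu\mid S_y\le t]\ge-5/16$. By Jensen's inequality, the left side of (9) is at least $\frac45e^{-5\lambda/16}$. This exceeds $e^{-\lambda}$ for $\lambda\ge1$. ■

A solution of type 3 has $E[S_x]\le M:=2e^{\lambda_0}$, by (7). We show that doubling its budget gains a constant amount of probability.

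**Lemma 5** *Let $\gamma\le1/4$. There is a constant $\beta_2\in(0,1)$, depending only on $\gamma$ and $\lambda_0$, such that every $x$ of type 3 satisfies*
$$\Pr(S_x\le2+\gamma)\ge\Pr(S_x\le1)+\beta_2.$$

**Proof :** Markov's inequality gives $\Pr_{-\lambda_0}(S_x\le2)\ge1/4$. Jensen's inequality gives $\Lambda_x(-\lambda_0)\ge-\lambda_0M$. By (6),

$$\Pr(S_x\le2)\ge e^{-\lambda_0M}/4.$$

Let $\kappa=\min\{q_0,e^{-\lambda_0M}/8\}$. If $\Pr(S_x\le1)<\kappa$, the gain is at least $\kappa$. Otherwise Lemma 2(c) applies with $t=1$. So we may take $\beta_2=\min\{\kappa,\beta(M,\kappa,\gamma)\}$. ■

An additive approximation is now sufficient. The next proof is the discretization and Poisson approximation method of Li and Yuan [12]. We include it because we need it together with an exactly optimized objective.

**Lemma 6** *Fix $\gamma\le1/4$ and $\lambda_0$. Given a budget scheme, we can compute in polynomial time a list that contains, for every $x$ of type 3, a solution $y$ with $F_y(2+7\gamma)\ge F_x(1)$.*

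**Proof :** Choose positive rational constants $a$ and $\nu$ such that

$$\frac{a(M+1)}{\gamma^2}\le\frac{\beta_2}8,\qquad\frac\nu a\Big(\frac Ma+1\Big)\le\frac{\beta_2}8.$$

Partition $(a,1]$ into a constant number $r$ of intervals $I_1,\dots,I_r$, each with endpoint ratio at most $1+\gamma$.

Call item $j$ *heavy* if $E[Y_j]>\nu$, and *light* otherwise. The solution $x$ has at most $M/\nu$ heavy items. Guess this set, give its members zero weights, and exclude all other heavy items. For light items, define

$$w_{0j}=E[Y_j;\,Y_j\le a],\qquad w_{ij}=\Pr(Y_j\in I_i)\quad(i=1,\dots,r).$$

We have $w_0'x\le M$ and $\sum_{i\ge1}w_i'x\le M/a$. Search with $h=h^0$, range $M/a$, and sufficiently small constants $\alpha-1$ and $\eta$. By (3), some returned $y$ satisfies

$$w_i'y\le w_i'x+\min\{\gamma,\beta_2/(4r)\}\qquad(i=0,\dots,r).$$

We couple $S_x$ and $S_y$. The heavy items receive the same values in both sums, so they contribute no more to $S_y$ than to $S_x$. For the light items we use separate copies and treat large and small values in turn.

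*Values above $a$.* For each solution, count the light items whose values fall in each $I_i$. Let $p_j=\Pr(Y_j>a)\le\nu/a$. The count vector of one item is within total variation distance $p_j^2$ of a vector of independent Poisson variables with the same means. For either solution, these errors add up to at most $\beta_2/8$. The two Poisson vectors can be coupled so that the one for $y$ is coordinatewise at most the one for $x$, except with probability $\beta_2/4$. Thus, except with probability $\beta_2/2$, these values contribute at most $1+\gamma$ times as much to $S_y$ as to $S_x$.

*Values at most $a$.* For either solution, their sum has variance at most $a(M+1)$. It deviates from its mean by more than $\gamma$ with probability at most $\beta_2/8$. So, under any coupling, the contribution to $S_y$ exceeds the contribution to $S_x$ by at most $3\gamma$, except with probability $\beta_2/4$.

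Altogether, $S_y\le(1+\gamma)S_x+3\gamma$ except with probability at most $\beta_2$. Since $(1+\gamma)(2+\gamma)+3\gamma\le2+7\gamma$, Lemma 5 gives

$$\Pr(S_y\le2+7\gamma)\ge\Pr(S_x\le1).$$

Apply (5) and (4). ■

### 3.3 Algorithm for Quantile Combinatorial Optimization

Choose $\gamma\le1/4$ with $1/\gamma$ an integer, and let $\lambda_0=\lceil(2/\gamma)\ln(1/\beta_1)\rceil$.

**Algorithm A** (for a given $T>0$)

1. Scale so that $T=1$, and form $h^0$ and the distributions of the $Y_j$.
2. For every $\lambda\in\mathcal G$, perform the searches of Lemmas 3 and 4 with $\alpha=1+\gamma$.
3. Compute the list of Lemma 6.
4. Return all the solutions found.

**Proof of Theorem 1 :** Algorithm A runs in polynomial time for fixed $\gamma$. Since $\lambda_0\ge2/\gamma$, the threshold in Lemma 3 satisfies

$$2+\gamma+\frac{6+\gamma}{\lambda_0}\le2+7\gamma.$$

By Lemmas 3, 4(a) and 6, the output is a $(2+7\gamma)$-cover. Apply Lemma 1 with $\gamma$ and $\zeta$ sufficiently small. The last assertion follows from Proposition 1. ■

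**Remark :** Algorithm A does not use $\delta$. Its outputs over the values of $T$ in Lemma 1, together with the solution for $T=0$, form one polynomial list that contains a $(2+\epsilon)$-optimal solution for every confidence level. The $n+1$ solutions of [1] play the same role for all values of $\Gamma$.

## 4 Quantile Approximation Algorithms

We now characterize the problems whose quantiles can be approximated within a constant. Only one side constraint is involved.

**Theorem 2** *Consider any class of 0–1 problems, with costs following Model I.*

**(a)** *An $\alpha$-budget algorithm for $k=1$ yields a $(25\alpha+\epsilon)$-approximation algorithm for Problem (1), for all $\delta\in(0,1)$.*

**(b)** *For $\delta\le1/500$, it also yields the ratio*
$$1+\alpha+\frac{\alpha+5}{\lfloor\frac12\ln\frac1{64\delta}\rfloor}+\epsilon.$$

*In (a) and (b), the number of calls and the additional work are polynomial in the input size and $1/\epsilon$.*

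**(c)** *Conversely, a polynomial time $\alpha$-approximation algorithm for Problem (1), with $\delta$ part of the input, yields an $\alpha$-budget algorithm for $k=1$.*

**Proof :** (a) Set $\gamma=\lambda_0=1$. Lemma 3 covers type 1 with threshold $2\alpha+6\le25\alpha$, and Lemma 4(b) covers type 2.

For type 3, search with $h=h^0$, $w_j=E[Y_j]$, tolerance 1 and range $2e$. This gives $E[S_y]\le\alpha(2e+1)$. Since $e^u\le1+(e-1)u$ on $[0,1]$,

$$\Pr(S_y>25\alpha)\le e^{(e-1)E[S_y]-25\alpha}\le e^{-13}<q_0<\Pr(S_x>1).$$

By (5) and (4), the searches together give a $25\alpha$-cover. Apply Lemma 1.

(b) Set $\gamma=1$ and $\lambda_0=\lfloor\frac12\ln\frac1{64\delta}\rfloor\ge1$. By (5), every $x$ with $F_x(1)\ge1-\delta$ has $\Pr(S_x>1)\le\delta\le q_0$, and so is of type 1. The proof of Lemma 1(b) needs only these solutions to be covered, and Lemma 3 covers them.

(c) Scale $h$ to be integral, and let $W=1+\sum_jh_j$. Choose $K$ larger than $\alpha b$ and every $w_j$. Let $\tilde c_j$ equal $w_j$ with probability $g_j$, and equal $K$ otherwise. For an integer $0\le H<W$, choose rationals $g_j\in(0,1]$ and $\delta\in(0,1)$ with

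$$\Big|\ln g_j+\frac{h_j}W\Big|\le\frac1{8nW},\qquad\Big|\ln(1-\delta)+\frac{H+1/2}W\Big|\le\frac1{8W}.$$

Then $Q_\delta(x)=w'x$ if $h'x\le H$, and $Q_\delta(x)\ge K$ otherwise.

Call $H$ *successful* if the approximation algorithm returns a $y$ with $h'y\le H$ and $w'y\le\alpha b$. Every $H\ge h^*$ is successful. Regard $-1$ as unsuccessful. Bisection finds a successful $H$ such that $H-1$ is unsuccessful. Necessarily $H\le h^*$, as required. ■

**Remarks:**

(a) For shortest paths with one budget, Proposition 1 takes time polynomial in $1/\epsilon$. Theorem 2(b) therefore gives the ratio $2+\epsilon+O(1/\log(1/\delta))$ for $\delta\le1/500$, in time polynomial in $1/\epsilon$.

(b) Taking $w=0$ in Theorem 2(c) shows that approximating the quantile solves the nominal problem with nonnegative costs exactly. If that problem is NP-hard, the quantile has no constant approximation unless P = NP. Thus the preservation of approximability in [1, Theorem 4] does not extend to quantiles.

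## 5 Quantile Network Flows

Let $X$ be the set of integral flows in a directed network with $n$ unit capacity arcs and prescribed supplies. This includes the assignment problem. We use cycle canceling restricted to cycles of bounded weight. Related arguments appear in Orda and Sprintson [15], Guo et al. [8] and Dürr et al. [4].

**Theorem 3** *Unit capacity flows have a $(2+\epsilon)$-budget algorithm for $k=1$. Consequently, under Model I, Problem (1) has a polynomial time approximation algorithm with ratio $50+\epsilon$ for every $\delta$, and with ratio $3+\epsilon+O(1/\log(1/\delta))$ for $\delta\le1/500$.*

**Proof :** The case $b=0$ is a nominal flow problem. Otherwise, scale $h$ to be integral and put

$$v_j=\lfloor nw_j/(\epsilon b)\rfloor,\qquad B=\lfloor n/\epsilon\rfloor.$$

An optimal solution $x^*$ of (2) has $v'x^*\le B$. Any flow with $v'y\le2B$ has $w'y\le(2+\epsilon)b$. By the bisection used in Theorem 2(c), it suffices to find such a flow with $h'y\le H$ whenever $H\ge h^*$ is an integer.

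Start from a flow $y$ that minimizes $v'y$. While $h'y>H$, we maintain $v'y\le B$ and set

$$\lambda=\frac{h'y-H}{B+1-v'y},\qquad f=h+\lambda v.$$

Then $f'y=H+\lambda(B+1)\ge f'x^*+\lambda$.

Define the *forward weight* of a walk in the residual graph as the sum of $v_j$ over its forward arcs, counted with multiplicity. The difference $x^*-y$ decomposes into at most $n$ residual cycles, each of forward weight at most $B$. One of them has $f$-cost at most $-\lambda/n$.

Dynamic programming finds a cheapest closed walk with at most $n$ arcs and forward weight at most $B$. Splitting it into simple cycles gives a cycle with forward weight at most $B$ and cost at most $-\lambda/n^2$. Augmenting along this cycle produces a flow $z$ with

$$v'z\le2B,\qquad h'z-H\le\lambda(B+1-v'z)-\lambda/n^2.$$

If $h'z\le H$, we are done. Otherwise the second inequality forces $v'z\le B$, and the next value of $\lambda$ is at most

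$$\lambda\Big(1-\frac1{n^2(B+1)}\Big).$$

While the procedure continues, $1/(B+1)\le\lambda\le\sum_jh_j$. So it takes polynomially many iterations. If $H<h^*$, a suitable cycle may fail to exist, and we then declare $H$ unsuccessful.

The approximation ratios follow from Theorem 2 after rescaling $\epsilon$. ■

## 6 Lower Bounds

### 6.1 The Factor Two Is Necessary

The selection problem asks for a prescribed number of items. It is the problem called sorting in [1].

**Theorem 4** *Fix any rational $\delta\in(0,1)$. For selection, shortest path, spanning tree and assignment, it is NP-hard to distinguish $Z^*\le1$ from $Z^*\ge2$ under Model I, even if all costs take values in $\{0,1,2\}$. Hence no polynomial time algorithm has ratio below 2, unless P = NP.*

**Proof :** Consider a subset sum instance with positive integers $a_1,\dots,a_k$, total $A$ and target $0<b\le A$. We add items with $a_j=0$ as follows.

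- For selection, add $k$ such items and select $k$ of the $2k$.
- For paths and trees, use a chain of $k$ pairs of parallel edges, with weights $a_i$ and $0$.
- For assignment, use $k$ disjoint copies of $K_{2,2}$, with one edge of weight $a_i$ in copy $i$.

In each case, all feasible solutions have the same cardinality $K$, and the values $a'x$ are exactly the subset sums.

Let $N=\lceil2KA/\delta\rceil$, $r_j=a_j/N$, $R^*=b/N$ and $\eta=1/(16N^2)$. Define

$$\varphi(R)=\ln(1+R)-\frac R{1+R^*}.$$

On $[0,1]$, this function is maximized at $R^*$ and has second derivative at most $-1/4$. Thus

$$a'x\ne b\quad\Longrightarrow\quad\varphi(r'x)\le\varphi(R^*)-2\eta. \tag{10}$$

In polynomial time, compute positive rationals $g_j$ with

$$\left|\ln g_j-\frac{\ln(1-\delta)+\eta-\varphi(R^*)}K+\frac{r_j}{1+R^*}\right|\le\frac\eta{2K}.$$

Let $\tilde c_j$ equal $0$ with probability $g_j$, equal $1$ with probability $g_jr_j$, and equal $2$ otherwise. These probabilities are valid, because $\varphi(R^*)\ge0$ and $\eta\le\delta^2/64$ give

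$$\ln\big(g_j(1+r_j)\big)\le\frac{-\delta+3\eta/2}K+\frac\delta{2K}\le0.$$

The total cost is at most 1 exactly when all selected costs vanish, or one equals 1 and the others vanish. Therefore

$$F_x(1)=(1+r'x)\prod_{j:x_j=1}g_j.$$

It follows that $\ln F_x(1)-\ln(1-\delta)$ is within $\eta/2$ of $\eta+\varphi(r'x)-\varphi(R^*)$. By (10), we have $F_x(1)\ge1-\delta$ if and only if $a'x=b$. All quantiles are integers, which proves the gap. On a yes-instance, an algorithm with ratio below 2 must return a solution of the subset sum instance. ■

### 6.2 Nominal Problems Do Not Suffice

**Theorem 5** *Let $n=16m$ and $2\le t\le m$, with $m$ and $t$ integers. Suppose that a deterministic algorithm for Problem (1) accesses $X$ only through an exact nominal oracle for nonnegative costs, and makes fewer than $2^{t/2-1}$ calls. Then its worst-case ratio is at least $m/t$. In particular, polynomially many calls give ratio $\Omega(n/\log n)$.*

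**Proof :** Split the items into sets $U$ and $V$ of size $8m$. An item of $U$ costs $m$ with probability $p=1/n^2$, and costs $0$ otherwise. Each item of $V$ costs 1. Put $1-\delta=(1-p)^m$.

Let $X_0$ consist of the $(m+1)$-subsets of $U$ and the $m$-subsets of $V$. All of them have quantile at least $m$. Choose uniformly at random an $m$-subset $P\subseteq U$ and a $t$-subset $R\subseteq V$. The set $P\cup R$ has quantile $t$.

Consider a query $f\ge0$. Let $U_f$ and $V_f$ be the $m$ cheapest items of $U$ and of $V$, and let $a$ be the next smallest cost in $U$. We claim that $P\cup R$ is not strictly cheaper than all members of $X_0$ if

$$|P\setminus U_f|\ge m/2\quad\text{and}\quad|R\setminus V_f|\ge2. \tag{11}$$

Suppose it is. Then $f(V_f)>f(P)\ge am/2$, so every item of $V\setminus V_f$ costs more than $a/2$. Hence $f(P\cup R)>f(U_f)+a$. The right side is the cost of a member of $X_0$, which is a contradiction.

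Condition (11) fails with probability at most

$$2^m8^{-m/2}+t\,8^{-(t-1)}\le2^{1-t/2}.$$

Run the algorithm on $X_0$. By the union bound, some choice of $P$ and $R$ satisfies (11) for every query it makes. The same oracle answers are then valid for $X_0\cup\{P\cup R\}$. On that instance, the algorithm still returns a member of $X_0$, so its ratio is at least $m/t$. ■

## 7 Conclusions

For independent, nonnegative, finitely supported costs, the approximation threshold of value-at-risk is exactly 2 for shortest paths, spanning trees and selection, at every fixed confidence level, assuming P ≠ NP. The upper bound also holds when the level is part of the input. In general, the nominal problem governs budgeted robustness, while the nominal problem with one side constraint governs the quantile.

Three limitations remain. First, the degree of the polynomial in Theorem 1 grows very rapidly as $\epsilon$ decreases, so the algorithms of Theorem 2 are the more realistic ones to implement. Second, the hardness in Theorem 4 is weak NP-hardness, since it uses probabilities written in binary to high precision. Third, we have not determined the threshold for assignment and unit capacity flows. As $\delta$ tends to zero, our bounds place it between 2 and 3.
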